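# Inference for the mode of a log-concave density without regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doss and Wellner proved that the likelihood ratio statistic for the mode of a log-concave density is asymptotically pivotal when the log-density has a continuous, negative second derivative at the mode. We determine the null behavior of this statistic for every log-concave density, and for every sequence of such densities. The statistic is tight if and only if two one-sided effective sample sizes are comparable, and in that case we identify all its limit laws. These include the limits conjectured by Doss and Wellner for flat modes. In the remaining case the statistic is asymptotic to $\kappa\Lambda_n$, where $\Lambda_n$ is an explicit logarithmic measure of imbalance and $\kappa$ is a universal constant. It follows that the smallest critical value valid over the whole null hypothesis is $(\kappa+o(1))\log n$.

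*AMS subject classifications:* Primary 62G07; secondary 62G10, 62G15, 62G20.

*Keywords:* mode, likelihood ratio, log-concave, invelope, Wilks phenomenon, least favorable distribution.

## 1. Introduction and overview: the likelihood ratio under the null hypothesis

Write $\mathcal P$ for the upper semicontinuous log-concave densities on $\mathbb R$, and $\mathcal P_m$ for those which attain their maximum at $m$. Given i.i.d. observations $X_1,\dots,X_n$, let $\widehat f_n$ and $\widehat f_n^0$ be the maximum likelihood estimators (MLEs) over $\mathcal P$ and $\mathcal P_m$. The likelihood ratio statistic for $H: f\in\mathcal P_m$ is

$$
2\log\lambda_n=2\log\lambda_n(m)=2\sum_{i=1}^n\{\log\widehat f_n(X_i)-\log\widehat f_n^0(X_i)\}.
$$

Doss and Wellner (2019a, Theorem 1.1) showed that it converges in law to a universal variable $\mathbb D$ if $f\in\mathcal P_m$ is fixed, $\log f$ is twice continuously differentiable at $m$, and $(\log f)''(m)<0$. In their Section 6 they conjectured limits $\mathbb D_k$ for modes of flatness $k$, and raised the question of uniformity in $f$.

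Deng, Han and Sen (2020) constructed a different pivot for the mode, under the same curvature condition. Paul and Kuchibhotla (2025) obtained finite-sample confidence sets for unimodal distributions by other methods, which give no information about $\lambda_n$. Limit theory at flat points is available for unconstrained estimators; see Balabdaoui, Rufibach and Wellner (2009), Chen and Wellner (2016), and Ghosal and Sen (2017). We know of no published null limit theorem for $\lambda_n$ without curvature.

Our aim is to describe $2\log\lambda_n$ on all of $\mathcal P_m$. For $f\in\mathcal P_m$ and $t\ge0$, put

$$
q_\pm(t)=\log f(m)-\log f\Big(m\pm\frac{t}{nf(m)}\Big)\in[0,\infty],
\qquad
N_\pm=\inf\{t\ge1:\ q_\pm(t)\ge t^{-1/2}\}.
$$

Roughly, $N_\pm$ counts the observations that one passes, moving right or left from $m$, before the decrease of $f$ becomes detectable. Let $N_0=N_-\wedge N_+$ and $N_1=N_-\vee N_+$. Let $q$ be the function $q_\pm$ belonging to $N_0$ (either one in case of a tie). Set

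$$
N_*=\inf\{t\ge1:\ q(t)\ge2q(t/2)+t^{-1/2}\},\qquad M=\min\{N_1,\ N_0^{3/2},\ N_*\},
$$

with $\inf\emptyset=\infty$. Thus $N_*$ is the scale at which the steeper side visibly departs from log-linearity, and $N_0\le M\le N_1$. The *imbalance* of $f$ at $m$ is

$$
\Lambda_n=\log\frac{N_1}{N_0}+\log\frac{M}{N_0}.
$$

**Theorem 1.1.** *Let $X_1,\dots,X_n$ be i.i.d. with density $f_n$, where $(f_n)$ is any sequence in $\mathcal P_m$.*

**A.** *If $\Lambda_n$ is bounded, then every subsequence has a further subsequence along which*

$$
u\mapsto\sqrt{N_1}\,\Big\{\log f_n\Big(m+\frac{N_1u}{nf_n(m)}\Big)-\log f_n(m)\Big\}
$$

*converges pointwise to a concave $g:\mathbb R\to[-\infty,0]$. Along any such subsequence,*

$$
2\log\lambda_n\to_d\mathbb D(g),
$$

*where $\mathbb D(g)$ is the finite random variable defined in (3.1).*

**B.** *There is a universal constant $\kappa\in[3/32,\infty)$, defined in (3.2), such that if $\Lambda_n\to\infty$, then*

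$$
\frac{2\log\lambda_n}{\Lambda_n}\to_p\kappa .
$$

*Both parts also hold along subsequences. In particular, $2\log\lambda_n=O_p(1)$ if and only if $N_1/N_0$ is bounded.*

The mode may be a cusp, a point of a modal interval, or an endpoint of the support. Part B is a second form of the Wilks phenomenon: to first order the density enters only through the number $\Lambda_n$.

The first corollary contains the theorem of Doss and Wellner and proves their conjecture.

**Corollary 1.2.** *Fix $f\in\mathcal P_m$ and let $Q_\pm(t)=\log f(m)-\log f(m\pm t)$. Suppose that $Q_+$ is regularly varying at $0$ with index $k\in[1,\infty)$ and that $Q_-(t)/Q_+(t)\to\varrho\in(0,\infty)$ as $t\downarrow0$. Then*

$$
2\log\lambda_n\to_d\mathbb D_{k,\varrho}:=\mathbb D(g),\qquad g(u)=-a(u_+^k+\varrho u_-^k),
$$

*and the limit law does not depend on $a>0$. If $k>1$, then*

$$
\mathbb D_{k,\varrho}=\int_{\mathbb R}\{\phi(u)^2-\psi(u)^2\}\,du, \tag{1.1}
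$$

*where $\phi$ and $\psi$ are the local limits of the unconstrained and constrained estimators. The integral converges absolutely almost surely.*

The conjectured $\mathbb D_k$ corresponds to $\varrho=1$ and $a=(k+2)(k+1)$. The Laplace density has $k=1$.

The second corollary concerns uniformity.

**Corollary 1.3.** *For $0<\alpha<1$ and $\mathcal F\subset\mathcal P_m$, let*

$$
d_{n,\alpha}(\mathcal F)=\inf\Big\{d:\ \sup_{f\in\mathcal F}P_f(2\log\lambda_n>d)\le\alpha\Big\}.
$$

*Then $d_{n,\alpha}(\mathcal P_m)=(\kappa+o(1))\log n$. To this order, a uniform density with $m$ as an endpoint is least favorable. If $N_1/N_0$ is bounded uniformly in $n$ and $f\in\mathcal F$, then $d_{n,\alpha}(\mathcal F)=O(1)$. This applies to the class of all log-concave densities symmetric about $m$.*

**Example 1.4.** Take $m=0$. Direct calculation gives the following values.

| Density, up to a constant factor | $\Lambda_n$, up to $O(1)$ |
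|---|---|
| $1_{[-a,b]}$, $a,b>0$ | $0$ |
| $1_{[0,1]}$ | $\log n$ |
| $e^{-x^2}1_{[0,\infty)}$ | $\frac45\log n$ |
| $e^{-x}1_{[0,\infty)}$ | $\frac23\log n$ |
| $\exp(-x_-^j-x_+^k)$, $1<j<k$ | $\big(\frac1{2j+1}-\frac1{2k+1}\big)\log n$ |
| $\exp(-x_--x_+^k)$, $k>1$ | $2\big(\frac13-\frac1{2k+1}\big)\log n$ |

In every row but the first, a test with a fixed critical value rejects the true hypothesis with probability tending to one. The last two rows show that this can happen at a unique interior mode.

Several ingredients of the proofs come from earlier work. Section 2 refines the method of caricatures of Dümbgen and Rufibach (2009). The limit processes extend the invelope of Groeneboom, Jongbloed and Wellner (2001). From Doss and Wellner (2019a) we take the idea that a global bound on the squared distance between the two MLEs forces them to be close far from the mode. We implement it with a monotone flux and a Caccioppoli inequality, as in the theory of elliptic equations, which removes the need for curvature. Part B is reminiscent of the logarithmic growth found by Groeneboom and Pyke (1983) for the Grenander estimator of a uniform density.

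Sections 2 and 3 state the local results that we need. Section 4 outlines the argument and deduces Part A and the corollaries. Section 5 lists open questions. The remaining proofs are in Appendix A, with two deterministic lemmas in Appendix B.

### 1.1. Notation and terminology

We write $x_\pm=\max(\pm x,0)$, $\|F\|_I=\sup_I|F|$, and $\|V\|_4=(EV^4)^{1/4}$. The letter $C$ denotes absolute constants. Dependence on $n$ is often suppressed.

The statistic is affine invariant, so we work with $x_i=nf_n(m)(X_i-m)$. The measure $\mu=\sum_i\delta_{x_i}$ has intensity $p=e^{\varphi_0}$, where $\varphi_0(\pm t)=-q_\pm(t)$. Thus $p\le p(0)=1$ and $\int p=n$. Convexity of $q_\pm$ gives

$$
q_\pm(t)\ge tN_\pm^{-3/2}\quad(t>N_\pm),\qquad
q_\pm(t)\le tN_\pm^{-3/2}\quad(t<N_\pm,\text{ provided }N_\pm>1). \tag{1.2}
$$

Let $L(\varphi)=\int\varphi\,d\mu-\int e^\varphi$. Let $\widehat\varphi$ maximize $L$ over concave functions, and let $\widehat\varphi^0$ maximize it over those with a mode at $\vartheta$. Except in Theorem 3.2, $\vartheta=0$. Put $\widehat p=e^{\widehat\varphi}$ and $\widehat p^0=e^{\widehat\varphi^0}$. Both integrate to $n$, and $\log\lambda_n=L(\widehat\varphi)-L(\widehat\varphi^0)$.

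We use two published characterizations.

*The unconstrained MLE* (Dümbgen and Rufibach, 2009, Theorems 2.1 and 2.4, Corollary 2.5). The function $\widehat\varphi$ is piecewise affine with domain $[x_{(1)},x_{(n)}]$. Let $S$ consist of its knots and all points outside $(x_{(1)},x_{(n)})$. Define

$$
G(x)=\int(x-y)_+\{d\mu(y)-\widehat p(y)\,dy\}.
$$

Then

$$
G\ge0,\qquad\text{and for }x\in S:\quad G(x)=0,\quad -1\le G'(x-)\le0\le G'(x+)\le1. \tag{1.3}
$$

*The constrained MLE* (Doss and Wellner, 2019b, Theorems 2.1B and 2.4B, Corollary 2.7B). If $x_{(1)}<\vartheta<x_{(n)}$, then $\widehat\varphi^0$ is piecewise affine with the same domain. Define

$$
G^L(x)=\int(x-y)_+(d\mu-\widehat p^0dy),\qquad G^R(x)=\int(y-x)_+(d\mu-\widehat p^0dy).
$$

These two functions differ by a constant. With the knots of $\widehat\varphi^0$ in place of those of $\widehat\varphi$, (1.3) holds for $G^L$ on $(-\infty,\vartheta)$ and for $G^R$ on $(\vartheta,\infty)$. Moreover,

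$$
G^L(\vartheta)\,(\widehat\varphi^0)'(\vartheta-)=0=G^R(\vartheta)\,(\widehat\varphi^0)'(\vartheta+). \tag{1.4}
$$

## 2. Uniform local rates

On any prescribed interval the MLE comes close to the truth at some point. The constants do not depend on the density, and no logarithmic factor appears.

**Theorem 2.1.** *Let $I$ be a nonrandom compact interval of length $|I|\ge1$.*

**A.** $\big\|\{\inf_I(\widehat p-p)\}_+\big\|_4\le C|I|^{-1/2}$.

**B.** *If $p\ge e^{-2}$ on $I$, then* $\big\|\{\inf_I(p-\widehat p)\}_+\big\|_4\le C|I|^{-1/2}$.

The proof is in Appendix A.1.

## 3. Local limit processes for a general drift

A *drift* is a finite concave function $g$ on a nonempty open interval $\Omega$ with $0\in\overline\Omega$. If $\Omega=\mathbb R$, we require that $g$ is not affine.

At each of the two ends of $\Omega$ we use a coordinate $t$. At an end $\pm\infty$ it is $t=\pm u$. At a finite end it is the signed distance from that end, positive inside $\Omega$. Put $A_r=\{r\le t\le2r\}$. We say that *$r$ tends to the end* if $r\to\infty$ in the first case and $r\downarrow0$ in the second.

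Let $W$ be standard Brownian motion on $\overline\Omega$ with $W(0)=0$. A *fit* to $g\,du+dW$ is a random pair $(\phi,\Gamma)$ with the following properties.

- **(F1)** Almost surely, $\phi$ is finite and concave on $\Omega$, $\Gamma\in C^1(\Omega)$, $\Gamma\ge0$, and $d\Gamma'=dW+(g-\phi)\,du$.
- **(F2)** Almost surely, $\int_\Omega\Gamma\,d\phi'=0$.
- **(F3)** At each end, $r^{-3/2}\|\Gamma\|_{A_r}=O_p(1)$ as $r$ tends to that end.

For nonrandom $h=h_n$ and $\gamma=\gamma_n$, define

$$
g_n(u)=\sqrt h\{\varphi_0(hu)-\gamma hu\},\qquad
\phi_n(u)=\sqrt h\{\widehat\varphi(hu)-\gamma hu\},
$$

$$
\Gamma_n(u)=h^{-3/2}G(hu),\qquad W_n(u)=h^{-1/2}\int_0^{hu}(d\mu-p\,dx).
$$

**Assumption 1.** $h\to\infty$, $\gamma h\to0$, and there is a drift $g$ with $g_n\to g$ on $\Omega$ and $g_n\to-\infty$ outside $\overline\Omega$.

**Assumption 2.** Assumption 1 holds with $\gamma=0$, and $g\to-\infty$ at each infinite end of $\Omega$.

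Under Assumption 1, $p(hu)\to1$ on $\Omega$. Hence $h/n$ is bounded, and it tends to $0$ if $\Omega$ is unbounded. Let $\xi_n\sim N(0,h/n)$ be independent of the data. This variable only serves to turn a Brownian bridge into a Brownian motion.

**Theorem 3.1.** *Under Assumption 1 a fit exists. It is almost surely unique and is a measurable function of $W$. Locally uniformly on $\Omega$,*

$$
(W_n(u)+\xi_nu,\ \phi_n(u)+\xi_n,\ \Gamma_n(u))\to_d(W(u),\phi(u),\Gamma(u)).
$$

For $\theta\in\Omega$, let $\mathcal C_\theta$ be the class of finite concave functions on $\Omega$ that are maximal at $\theta$. Define

$$
\mathcal E(\chi)=\int_\Omega(\chi-\phi)^2+2\int_\Omega\Gamma\,d(-\chi'),\qquad
\mathbb D(g,\theta)=\inf_{\chi\in\mathcal C_\theta}\mathcal E(\chi),\qquad
\mathbb D(g)=\mathbb D(g,0). \tag{3.1}
$$

When $g$ takes the value $-\infty$, as it may in Theorem 1.1, $\Omega$ is the interior of $\{g>-\infty\}$.

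**Theorem 3.2.** *Suppose that Assumption 2 holds and $\theta\in\Omega$. Take $\vartheta=\theta h$ and put $\psi_n(u)=\sqrt h\,\widehat\varphi^0(hu)$. Almost surely the infimum in (3.1) is finite and is attained at a unique $\psi$. Jointly with the convergence in Theorem 3.1, $\psi_n+\xi_n\to_d\psi$ and*

$$
2\log\lambda_n\Big(m+\frac{\theta h}{nf_n(m)}\Big)\to_d\mathbb D(g,\theta).
$$

Since $\theta$ need not maximize $g$, this also covers hypothesized modes that are wrong at the local scale.

Finally, let $(\phi_\infty,\Gamma_\infty)$ be the fit for $g=0$ on $\Omega=(0,\infty)$. It exists by Theorem 3.1, applied to the uniform density on $[m,m+1]$ with $h=\sqrt n$. The constant in Theorem 1.1 is

$$
\kappa=E\,\phi_\infty(1)^2. \tag{3.2}
$$

## 4. Proof outline, and proofs of Theorem 1.1A and the corollaries

### 4.1. The basic decomposition

Let $B(a,b)=e^a-e^b-e^b(a-b)$, with $B(a,-\infty)=e^a$. Elementary calculus gives

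$$
(e^{a/2}-e^{b/2})^2\le B(a,b)\le(a-b)(e^a-e^b), \tag{4.1}
$$

$$
e^b(a-b)^2\le2B(a,b)\le e^a\{(a-b)\wedge2\}^2\qquad(a\ge b). \tag{4.2}
$$

Let $\chi$ be concave and piecewise affine, with compact domain containing the data. Two integrations by parts give $\int\chi\,(d\mu-\widehat p\,dx)=\int G\,d\chi'$, the last integral being over $(x_{(1)},x_{(n)})$. By (1.3) this vanishes for $\chi=\widehat\varphi$. Therefore

$$
L(\widehat\varphi)-L(\chi)=\int B(\chi,\widehat\varphi)\,dx+\int G\,d(-\chi'). \tag{4.3}
$$

Both terms are nonnegative, and (3.1) is the Gaussian counterpart of twice their sum.

For Theorem 3.2, truncating $\widehat\varphi$ from above gives an admissible $\chi$ at cost $O_p(1)$. The part of (4.3) outside a window is then bounded by a flux through the endpoints of the window. In the limit, that flux vanishes as the window exhausts $\Omega$.

For Theorem 1.1B, suppose that the left side is the steeper one. At scales between $N_0$ and $N_1$ it acts as a boundary, so $\widehat\varphi(x)$ behaves like $x^{-1/2}\phi_\infty(1)$. The constrained estimator is nonincreasing on the right and cannot follow this dip. The loss is $\kappa$ per unit of $\log x$. A second dip, on the left between $N_0$ and $M$, produces the second term of $\Lambda_n$. Appendix A.5 gives the proof.

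### 4.2. Proof of Theorem 1.1A

By (1.2),

$$
n=\int p\le\sum_\pm(N_\pm+N_\pm^{3/2})\le4N_1^{3/2},
$$

so $N_1\to\infty$. Take $h=N_1$ and $\gamma=0$. The functions $g_n$ are monotone on each half-line, so Helly's theorem provides subsequences converging pointwise in $[-\infty,0]$. The limits are concave.

By (1.2), $g_n(u)\le-|u|$ for $|u|>1$, and $g_n(u)\ge-(N_1/N_0)^{1/2}$ for $|u|<N_0/N_1$. Since $N_1/N_0$ is bounded, Assumption 2 holds along any convergent subsequence, with $0\in\Omega$. Theorem 3.2 with $\theta=0$ completes the proof. ∎

### 4.3. Proofs of the corollaries

For Corollary 1.2, put $\delta_n=N_+/(nf(m))$. Then $N_+\to\infty$, $\delta_n\to0$, and eventually $\sqrt{N_+}\,Q_+(\delta_n)=1$. With $h=a^{2/(2k+1)}N_+$ and $\gamma=0$, regular variation gives $g_n(u)\to-a(u_+^k+\varrho u_-^k)$. Theorem 3.2 therefore applies for every $a>0$, and the statistic does not involve $a$. Formula (1.1) is proved in Appendix A.4.

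For Corollary 1.3, (1.2) gives $N_1\le en$. Since $M\le N_0^{3/2}$, we get $\Lambda_n\le\log N_1\le1+\log n$. Any sequence of densities has subsequences along which $\Lambda_n$ is bounded or tends to infinity. Theorem 1.1 thus gives, for each $\epsilon>0$,

$$
\sup_{f\in\mathcal P_m}P_f\{2\log\lambda_n>(\kappa+\epsilon)\log n\}\to0 .
$$

For the uniform density on $[m,m+1]$ we have $N_0=M=1$ and $N_1=n$, so $2\log\lambda_n/\log n\to_p\kappa$. The assertion about $\mathcal F$ follows from tightness along every sequence in $\mathcal F$. ∎

## 5. Further problems

We have not found a closed form for $\kappa$, nor the fluctuations of $2\log\lambda_n-\kappa\Lambda_n$. Both would be needed to use Corollary 1.3 at moderate sample sizes.

The simulations of Doss and Wellner (2019a) suggest that $\mathbb D_{k,1}$ increases stochastically with $k$. This remains open, as does the least favorable law among symmetric densities. By Theorem 1.1A, the latter question reduces asymptotically to one about the Gaussian variables $\mathbb D(g)$.

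## Appendix A: Proofs

### A.1. Proof of Theorem 2.1

Let $Z=\mu-p\,dx$, and let $\omega(I)$ be the supremum of $|Z(J)|$ over intervals $J\subset I$. Symmetrization, followed by the inequalities of Doob and Khinchine, gives for any function $a$

$$
E\sup_d\Big|\int_{(-\infty,d]}a\,dZ\Big|^4\le C\Big\{\Big(\int a^2p\Big)^2+\int a^4p\Big\}. \tag{A.1}
$$

In particular $\|\omega(I)\|_4\le C|I|^{1/2}$ when $|I|\ge1$.

**A maximal variable.** Write $I=[x_0-r,x_0+r]$. If $p(x_0)=0$, then $\widehat p(x_0)=0$ and there is nothing to prove. Otherwise put, for $d\ge x_0$,

$$
s_j(d)=\frac1{p(x_0)}\int_{x_0}^d(y-x_0)^jp(y)\,dy,\qquad Z_j(d)=\int_{[x_0,d]}(y-x_0)^j\,dZ(y).
$$

For $k\in\{0,1\}$, the classical comparison with an exponential function gives

$$
s_k(d)=t^{k+1}\quad\Longrightarrow\quad s_j(d)\le j!\,t^{j+1}\quad(j\ge k). \tag{A.2}
$$

Indeed, by log-concavity the function $1\{y\le d-x_0\}\,p(x_0+y)/p(x_0)-e^{-y/t}$ changes sign at most once on $(0,\infty)$, from $+$ to $-$. Its integral against $y^k$ is zero, so its integral against $y^j$ is nonpositive.

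By (A.1) and (A.2), for $t\ge1/2$ the supremum of $|Z_k(d)|$ over $\{d:s_k(d)\le t^{k+1}\}$ has $L^4$ norm at most $Ct^{k+1/2}$. Summing over $t=2^ir$, $i\ge0$, gives

$$
\Big\|\sup_d\frac{|Z_k(d)|}{r^{k+1}\vee s_k(d)}\Big\|_4\le Cr^{-1/2}.
$$

Let $U$ be the sum of these suprema for $k=0,1$, their analogues to the left of $x_0$, and $\omega(I)/r$. Then $\|U\|_4\le Cr^{-1/2}$. It suffices to bound each infimum in the theorem by $CU$.

We shall use the following consequence of (1.3). If $\sigma<\tau$ lie in $S$, and $w$ is concave and piecewise affine on $[\sigma,\tau]$ with $w(\sigma),w(\tau)\le0$, then

$$
\int_{[\sigma,\tau]}w\,(d\mu-\widehat p\,dx)=w(\tau)G'(\tau+)-w(\sigma)G'(\sigma-)+\int_{(\sigma,\tau)}G\,dw'\le0. \tag{A.3}
$$

**Part A.** Suppose that $\eta=\inf_I(\widehat p-p)>0$. If the interior of $I$ contains a point of $S$, let $w$ be the tent function supported on $I$ with height one at that point. Then $\int w\,dG'=\int G\,dw'\ge0$. Hence

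$$
\eta r\le\int w(\widehat p-p)\le\int w\,dZ\le\omega(I).
$$

Otherwise $\widehat\varphi$ is affine on some $[\sigma,\tau]\supset I$ with $\sigma,\tau\in S$. There $\widehat\varphi-\varphi_0$ is convex. After a reflection if necessary, it is nondecreasing on $[x_0,\tau]$, so that $\widehat p/p\ge1+\eta/p(x_0)$ on this interval. Taking $w(y)=-(y-x_0)_+$ in (A.3) gives

$$
Z_1(\tau)\ge\int_{x_0}^\tau(y-x_0)(\widehat p-p)\,dy\ge\eta\max\{r^2/2,\ s_1(\tau)\}.
$$

In both cases $\eta\le2U$.

**Part B.** Suppose that $\eta=\inf_I(p-\widehat p)>0$. Then $\eta\le1$, and $\Delta=\varphi_0-\widehat\varphi\ge\eta$ on $I$. Let $\tau$ be the first point of $S$ in $[x_0+r,\infty)$. If $\tau>x_0+r$, then $\Delta$ is finite and concave on $[x_0+r,\tau]$.

Let $y_1$ be the zero of $\Delta$ in $[x_0+r,\tau]$, or $y_1=\tau$ if there is none. On $[x_0,\tau]$ set $w(y)=1-\beta(y-x_0)$ with $\beta=1/(y_1-x_0)$. Define $\sigma$, and $w$ on $[\sigma,x_0]$, in the same way.

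By concavity, $\Delta\ge\eta w$ where $w\ge0$, and $\Delta\le\eta w$ where $w<0$. Thus $w(p-\widehat p)=wp(1-e^{-\Delta})\ge\eta w^2p/2$, and (A.3) yields

$$
\frac\eta2\int_\sigma^\tau w^2p\le\Big|\int_{[\sigma,\tau]}w\,dZ\Big|. \tag{A.4}
$$

Consider the right half, and put $P=\int_{x_0}^\tau p$. We have $r\vee s_0(\tau)\le e^2P$, and $s_1(\tau)\le s_0(\tau)^2$ by (A.2). Hence

$$
\Big|\int_{[x_0,\tau]}w\,dZ\Big|\le CUP(1+\beta P).
$$

If $\beta P\le e^{-4}/2$, then $\int_{x_0}^\tau wp\ge P/2$, and so $\int_{x_0}^\tau w^2p\ge P/4$. In all cases $\int_{x_0}^\tau w^2p\ge\beta^2P^3/12$, because $p\le1$. These two bounds give $P(1+\beta P)\le C\int_{x_0}^\tau w^2p$. The left half is identical, so (A.4) implies $\eta\le CU$. ∎

### A.2. Proof of Theorem 3.1

By the central limit theorem for empirical processes indexed by classes changing with $n$ (van der Vaart and Wellner, 1996, Section 2.11), $W_n(u)+\xi_nu$ converges to $W$ locally uniformly on $\Omega$. The added term cancels the part $-(h/n)uv$ of the limiting covariance.

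**Step 1: tightness of $\phi_n$.** For a compact interval $I\subset\Omega$ and either sign, Theorem 2.1 gives

$$
\limsup_nP\big\{\inf_I\pm(\phi_n-g_n)>K|I|^{-1/2}\big\}\le CK^{-4}. \tag{A.5}
$$

Lower bounds at points on both sides of a compact set bound the concave function $\phi_n$ below on that set. An upper bound at one interior point then bounds it above, by extrapolating chords. So $\phi_n$ and its slopes are $O_p(1)$ on compact subsets of $\Omega$.

If $I$ lies outside $\overline\Omega$, then $\sup_Ig_n\to-\infty$, and Theorem 2.1A gives $\inf_I\phi_n\to_p-\infty$. By concavity, $\phi_n\to_p-\infty$ uniformly outside any neighborhood of $\overline\Omega$.

**Step 2: existence of knots.** By Step 1, the distance from a finite end of $\Omega$ to the set $S/h$ tends to zero in probability.

Suppose next that $\Omega=\mathbb R$ and that $\phi_n$ is affine on $[-K,K]$. Then $g_n-\phi_n$ is concave there. Applying (A.5) to the four intervals $\pm[K/4,K/2]$ and $\pm[3K/4,K]$ shows that its slope on $(-K/4,K/4)$ is $O_p(K^{-3/2})$, with constants independent of $K$. Since $g$ is not affine, this event has small limiting probability when $K$ is large. Thus, in every case, $S/h$ has a point at distance $O_p(1)$ from the origin.

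**Step 3: bounds on $\Gamma_n$.** We have

$$
d\Gamma_n'=dW_n+e_n\,du,\qquad e_n(u)=\sqrt h\,(p-\widehat p)(hu).
$$

The function $e_n$ has the sign of $g_n-\phi_n$, and $e_n\le(g_n-\phi_n)_+$ because $p\le1$. On compact subsets of $\Omega$, $e_n=g_n-\phi_n+o_p(1)$.

Fix an end and use its coordinate $t$. Take $r$ with $\{r\le t\le7r\}\subset\Omega$, and suppose that $S/h$ meets $\{|t|\le r\}$. A point of $A_r$ outside $S/h$ lies between consecutive points $\sigma<\tau$ of $S/h$, with $\sigma\ge-r$. Let $\epsilon$ be $h^{-1/2}$ plus the oscillation of $W_n$ on $\{-r\le t\le7r\}$.

If $\tau\le7r$, Lemma B.1(a) applies by (1.3). Otherwise $\phi_n$ is affine on $[\sigma,7r]$, and Lemma B.1(b) applies on that interval. Hence

$$
\|\Gamma_n\|_{A_r}\le Cr\epsilon+Cr^2\upsilon\,1\{\phi_n\text{ is affine on }[2r,7r]\}, \tag{A.6}
$$

where $\upsilon$ is the larger of the minima of $|g_n-\phi_n|$ over $[3r,4r]$ and $[5r,6r]$. By (A.1) and (A.5),

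$$
\limsup_nP\{\|\Gamma_n\|_{A_r}>Kr^{3/2}\}\le CK^{-4}+\limsup_nP\{S/h\text{ misses }\{|t|\le r\}\}. \tag{A.7}
$$

By Step 2, the last term vanishes as $r$ tends to the end.

The function $\Gamma_n'-W_n$ has derivative $e_n$, which is locally $O_p(1)$. A bound for $\Gamma_n$ on one interval therefore makes $\Gamma_n$ and $\Gamma_n'-W_n$ tight locally uniformly on $\Omega$.

Every subsequential limit satisfies (F1), and it satisfies (F3) by (A.7). Locally uniform convergence of concave functions implies vague convergence of their second derivative measures, so (F2) follows from (1.3). This proves existence.

**Step 4: uniqueness.** Let $(\phi_1,\Gamma_1)$ and $(\phi_2,\Gamma_2)$ be fits for the same $W$. Put $D=\Gamma_1-\Gamma_2$ and $w=D''=\phi_2-\phi_1$. Write

$$
[v,D]=vD'-v'D,\qquad J=[w,D].
$$

By (F1) and (F2),

$$
dJ=w^2du+\Gamma_1\,d(-\phi_2')+\Gamma_2\,d(-\phi_1')\ge w^2du. \tag{A.8}
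$$

Also $J=V'$, where $V=\frac12(D^2)''-2Dw$.

Choose a set $A_r$ near each end, with possibly different values of $r$. Let $\eta$ be a smooth cutoff which equals $1$ between these sets and $0$ beyond them, with $|\eta^{(j)}|\le Cr^{-j}$ on $A_r$ for $j\le4$. Then

$$
\int\eta^4w^2\le\int(\eta^4)''V=\frac12\int(\eta^4)''''D^2-2\int(\eta^4)''Dw .
$$

Since $|(\eta^4)''|\le Cr^{-2}\eta^2$, Young's inequality gives

$$
\int\eta^4w^2\le C\sum_{\text{ends}}r^{-3}\|D\|_{A_r}^2 .
$$

By (F3) and Fatou's lemma, almost surely $\liminf r^{-3/2}\|D\|_{A_r}<\infty$ at each end. Thus $w\in L^2(\Omega)$. Lemma B.2 now shows that the nondecreasing function $J$ tends to $0$ at both ends. So $J=0$, and $w=0$ by (A.8).

It follows that $D$ is affine. If $\Omega$ has a finite end, (F3) forces $D=0$. If $\Omega=\mathbb R$, then $\phi_1$ is not affine: otherwise $g-\phi_1$ would decrease at least linearly in one direction, and $\Gamma_1$ would become negative. At a point of the support of $d\phi_1'$, both $\Gamma_i$ vanish together with their derivatives. Again $D=0$.

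We finish with the argument of Yamada and Watanabe (1971). Couple any two subsequential limits so that they are conditionally independent given $W$. By uniqueness they coincide. Hence the limit law is unique, and its conditional law given $W$ is a point mass. ∎

### A.3. Proof of Theorem 3.2

**Lemma A.1.** *Under Assumption 2, for every $K>0$ the set $\{\phi_n\ge-K\}$ is bounded in probability, and*

$$
L(\widehat\varphi)-L(\widehat\varphi\wedge c)=O_p(1),\qquad c=-Kh^{-1/2}.
$$

*Proof.* For the first claim we may enlarge $K$, so that $\phi_n\ge-K$ at a fixed point of $\Omega$ with high probability. On unit intervals far enough out on each side, $\limsup_n g_n$ is as negative as we wish. Theorem 2.1A then gives, with high probability, a point in each interval where $\phi_n<-K$. By concavity the level set lies in a fixed interval $[-K',K']$. Extrapolation of chords also gives $\max\phi_n=O_p(1)$.

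Using $\widehat p-e^c\ge e^c(\widehat\varphi-c)$ and integrating over level sets, we obtain on this event

$$
\begin{aligned}
0\le L(\widehat\varphi)-L(\widehat\varphi\wedge c)
&\le\int(\widehat\varphi-c)_+(d\mu-e^c\,dx)\\
&\le(\max\widehat\varphi-c)_+\big\{\omega([-K'h,K'h])+2K'h(1-e^c)\big\}.
\end{aligned}
$$

The two factors are $O_p(h^{-1/2})$ and $O_p(h^{1/2})$. ∎

Write $T_n$ for the statistic in Theorem 3.2, and put $w_n=\psi_n-\phi_n$.

**Step 1: tightness of $T_n$ and $\psi_n$.** On the event $\{\phi_n(\theta)\ge-K\}$, the function $\widehat\varphi\wedge c$ has a mode at $\vartheta$. So $T_n=O_p(1)$.

By (4.1) and (4.3), every bounded interval $I$ contains a point at which

$$
\big|e^{\psi_n/(2\sqrt h)}-e^{\phi_n/(2\sqrt h)}\big|\le\{T_n/(h|I|)\}^{1/2}.
$$

The concavity arguments already used for $\phi_n$ therefore apply to $\psi_n$. It is tight on compact subsets of $\Omega$, it tends to $-\infty$ outside $\overline\Omega$, and its upper level sets are bounded in probability. In particular, it has knots (counting the endpoints of its domain) that approach each finite end. On compact subsets of $\Omega$,

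$$
2hB(\widehat\varphi^0,\widehat\varphi)(hu)=w_n(u)^2+o_p(1). \tag{A.9}
$$

With probability tending to one, $x_{(1)}<\vartheta<x_{(n)}$.

**Step 2: the constrained characterization in the limit.** Define $\Gamma_n^L$ and $\Gamma_n^R$ from $G^L$ and $G^R$ by the scaling used for $\Gamma_n$. They have a common derivative $F_n$, and $F_n-W_n$ has a derivative that is locally $O_p(1)$.

Suppose that the right end of $\Omega$ is finite. For small $r$, the proof of (A.6) applies to $(\psi_n,\Gamma_n^R)$. If $\psi_n$ is affine on $[2r,7r]$, then $w_n$ is convex there. By (4.3) and (A.9),

$$
\|w_n\|_{[3r,6r]}\le Cr^{-1/2}\|w_n\|_{L^2[2r,7r]}\le Cr^{-1/2}\{T_n+o_p(1)\}^{1/2}.
$$

Together with (A.5), this shows that $\|\Gamma_n^R\|_{A_r}=O_p(r^{3/2})$ as $n\to\infty$, with constants independent of $r$. Consequently $\Gamma_n^R$ and $F_n$ are locally $O_p(1)$.

Suppose instead that the right end is infinite. The largest maximizer $\tau\ge\theta$ of $\psi_n$ is $O_p(1)$. The constrained characterization gives $\Gamma_n^R(\tau)=0$ and $F_n(\tau+)\ge0$. So $F_n$ is locally bounded below in probability.

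The left end gives the mirror statements. In every combination of ends, $F_n$, $\Gamma_n^L$ and $\Gamma_n^R$ are thus locally tight.

Pass to a subsequence along which all these objects converge jointly, and use a Skorokhod representation. Denote the new limits by $T,\psi,\Gamma^L,\Gamma^R$, where $\xi_n$ has been added to $\psi_n$. Then $\psi\in\mathcal C_\theta$. Also $\Gamma^L\ge0$ to the left of $\theta$, and $\Gamma^R\ge0$ to the right. By (1.4) and vague convergence,

$$
\int\Gamma^L\,d\{\psi(\cdot\wedge\theta)\}'=0=\int\Gamma^R\,d\{\psi(\cdot\vee\theta)\}'. \tag{A.10}
$$

Let $D=\Gamma-\Gamma^L$ to the left of $\theta$ and $D=\Gamma-\Gamma^R$ to the right. Then $D'$ is continuous across $\theta$, and $D''=w:=\psi-\phi$. At each finite end, $\liminf r^{-3/2}\|D\|_{A_r}<\infty$ almost surely.

**Step 3: the remainder outside a window.** Return briefly to the finite sample. Put $z=\widehat\varphi^0-\widehat\varphi$. Let $\widetilde D$ equal $G-G^L$ to the left of $\vartheta$ and $G-G^R$ to the right. Away from $\vartheta$, the characterizations and (4.1) give

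$$
d[z,\widetilde D]=z(\widehat p^0-\widehat p)\,dx-\widetilde D\,dz'
\ \ge\ B(\widehat\varphi^0,\widehat\varphi)\,dx+G\,d\{-(\widehat\varphi^0)'\}.
$$

The flux $[z,\widetilde D]$ vanishes at $x_{(1)}$ and $x_{(n)}$, because $\widetilde D=\widetilde D'=0$ there. Its values at the endpoints of a window around $\vartheta$ therefore bound the part of (4.3) outside the window. The flux is unchanged by our rescaling.

Let $\mathcal E_{s,t}$ denote $\mathcal E$ with both integrals restricted to $(s,t)$. For all $s<\theta<t$ in $\Omega$ outside a countable set, we get in the limit

$$
\mathcal E_{s,t}(\psi)\le T\le\mathcal E_{s,t}(\psi)+2[w,D](s)-2[w,D](t).
$$

The first inequality shows that $\mathcal E(\psi)\le T<\infty$, and hence that $w\in L^2(\Omega)$. Now average the second inequality over $s$ and $t$ near the two ends. Lemma B.2 gives $T=\mathcal E(\psi)$.

**Step 4: $\psi$ is the minimizer.** Let $v$ be a difference of concave functions. Integration by parts on each side of $\theta$ gives, for almost all $s<\theta<t$,

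$$
\int_s^tvw-\int_{(s,t)}\Gamma\,dv'=[v,D](t)-[v,D](s)+\Pi(v), \tag{A.11}
$$

where

$$
\Pi(v)=-\int_{(s,\theta)}\Gamma^Ldv'-\int_{(\theta,t)}\Gamma^Rdv'+\Gamma^L(\theta)v'(\theta-)-\Gamma^R(\theta)v'(\theta+).
$$

We have $\Pi\ge0$ on $\mathcal C_\theta$, and $\Pi(\psi)=0$ by (A.10).

Let $\chi\in\mathcal C_\theta$ satisfy $\mathcal E(\chi)<\infty$, and put $v=\chi-\psi\in L^2(\Omega)$. By (A.11),

$$
\mathcal E_{s,t}(\chi)-\mathcal E_{s,t}(\psi)\ge\int_s^tv^2+2[v,D](t)-2[v,D](s).
$$

Lemma B.2 gives $\mathcal E(\chi)\ge\mathcal E(\psi)+\int v^2$. Thus $\psi$ is the unique minimizer and $T=\mathbb D(g,\theta)$. Both are determined by $(\phi,\Gamma)$, so the whole sequence converges. ∎

### A.4. The integral formula (1.1)

Let $g$ be as in Corollary 1.2 with $k>1$. Keep the notation of Appendix A.3, with $\theta=0$. We argue at $+\infty$; the other end is the same.

By (A.5), $P\{\min_{[j,j+1]}|\phi-g|>j^{1/2}\}\le Cj^{-2}$. The Borel–Cantelli lemma and the eventual monotonicity of $\phi$ give $\phi/g\to1$ almost surely. Since $w\in L^2$ and $\psi$ is eventually monotone, $\psi/g\to1$ as well.

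Fix $\epsilon>0$. Because $g$ is a strictly concave power, for large $x$ neither $\phi$ nor $\psi$ is affine on $[x,(1+\epsilon)x]$ or on $[(1+2\epsilon)x,(1+3\epsilon)x]$. Now $D\le0$ on the support of $d\phi'$, and $D\ge0$ on the support of $d\psi'$. So $D$ vanishes somewhere in each interval. On $I=[x,(1+3\epsilon)x]$, Rolle's theorem and the Cauchy–Schwarz inequality give

$$
\|D'\|_I\le|I|^{1/2}\|w\|_{L^2(I)},\qquad\|D\|_I\le|I|^{3/2}\|w\|_{L^2(I)}. \tag{A.12}
$$

Put $H(y)=\int_y^\infty w^2$. As in (A.8), $d[w,D]\ge w^2du$ on $(0,\infty)$, and $[w,D]\to0$ by Lemma B.2. Hence $H\le-[w,D]$. Averaging over $I$ and using (B.1) and (A.12),

$$
H((1+3\epsilon)x)\le C\{H(x)-H((1+3\epsilon)x)\}.
$$

The constant does not depend on $\epsilon$, so $H$ decays faster than every power. By (A.12), so do $D$ and $D'$.

Since $\psi$ and $\psi'$ grow polynomially, $\psi w$ is integrable and $[\psi,D]\to0$. Taking $v=\psi$ in (A.11) gives $\int\psi w=\int\Gamma\,d\psi'$. Therefore

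$$
\int(\phi^2-\psi^2)=\int w^2-2\int\psi w=\mathcal E(\psi).\qquad∎
$$

### A.5. Proof of Theorem 1.1B

Put $R=\log(N_1/N_0)$. Since $R\le\Lambda_n\le2R$, we have $R\to\infty$. By reflection and passage to subsequences, we may assume that

- $N_-=N_0$;
- $R^{-1}\log(M/N_0)\to\rho\in[0,1]$;
- either $N_0$ is bounded or $N_0\to\infty$.

We must show that $2\log\lambda_n=\kappa(1+\rho)R+o_p(R)$. If $N_0$ is bounded, then $\rho=0$, and the statements about the negative axis in Steps 1 and 2 are to be omitted.

**Step 1: a moment bound.** When $N_0\to\infty$, put $\gamma=q(M/2)/(M/2)$. The function $\gamma t-q(t)$ is concave and vanishes at $0$ and $M/2$. Since $M/2<N_*$, its value at $M/4$ is at most $(2/M)^{1/2}/2$. Hence

$$
0\le\gamma t-q(t)\le(2/M)^{1/2}\qquad(0\le t\le M/2). \tag{A.13}
$$

Taking $t=N_0/2$ and using (1.2) gives $\gamma\le4N_0^{-3/2}\le4/M$. Also $\gamma\ge N_0^{-3/2}$ if $M>2N_0$.

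Let $\ell(x)=\gamma x$ for $x<0$ and $\ell(x)=0$ for $x\ge0$. On $[-M/2,N_1/2]$ we have $p\ge e^{-2}$ and $|\varphi_0(x)-\ell(x)|\le|x|^{-1/2}$. Define

$$
Y(x)=\{\ell(x)-\widehat\varphi(x)\}_+\wedge2 .
$$

We claim that

$$
\|Y(x)\|_4\le C(|x|\vee N_0)^{-1/2}\qquad(-M/4\le x\le N_1/4). \tag{A.14}
$$

When $N_0$ is bounded, $C$ may depend on its bound.

For $|x|\ge2$, apply Theorem 2.1B to the interval between $x/2$ and $x$ and to the interval between $x$ and $2x$. Let $U$ be the sum of the two positive parts bounded there. Concavity of $\widehat\varphi-\ell$ on each half-line, together with $Y\le2$, gives $Y(x)\le C(U+|x|^{-1/2})$. Thus $\|Y(x)\|_4\le C|x|^{-1/2}$.

If $N_0\to\infty$ and $|x|\le N_0/4$, use $\widehat\varphi(x)\ge\min\widehat\varphi(\pm N_0/4)$ and $|\ell(-N_0/4)|\le N_0^{-1/2}$. If $N_0$ is bounded, the bound $Y\le2$ handles bounded $x$. This proves (A.14).

**Step 2: a law of large numbers over scales.** We show that

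$$
\int_0^{N_1/4}Y^2=\kappa R+o_p(R),\qquad\int_{-M/4}^0Y^2=\kappa\rho R+o_p(R). \tag{A.15}
$$

First, Brownian scaling and uniqueness of the fit give $\sqrt u\,\phi_\infty(u)=_d\phi_\infty(1)$. So the concave function $\phi_\infty$ tends to $0$ at infinity, and hence $\phi_\infty\le0$.

Fix $s\in(0,1)$ and take $h=N_0e^{sR}$, with tilt zero. By (1.2), $g_n\to0$ on $(0,\infty)$ and $g_n\to-\infty$ on $(-\infty,0)$. Theorem 3.1 gives

$$
V_n(s):=hY(h)^2\to_d\phi_\infty(1)^2 .
$$

By (A.14), the variables $V_n(s)$ are uniformly bounded in $L^2$. In particular $\kappa<\infty$.

For $s\ne s'$, the two processes $W_n$ have cross-covariances of order $e^{-|s-s'|R/2}$. By the Lindeberg theorem they converge jointly to independent Brownian motions. Each limiting fit is a function of its own Brownian motion, so $V_n(s)$ and $V_n(s')$ are asymptotically independent.

Set $V_n(s)=0$ when $h>N_1/4$. Dominated convergence, applied to the mean and the variance, gives

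$$
\int_0^1\{V_n(s)\wedge K\}\,ds\to_pE\{\phi_\infty(1)^2\wedge K\}.
$$

The truncation error has mean at most $C/K$. Hence

$$
R^{-1}\int_{N_0}^{N_1/4}Y^2=\int_0^1V_n(s)\,ds\to_p\kappa .
$$

The integral over $[0,N_0]$ is $O_p(1)$ by (A.14). This proves the first half of (A.15).

For the second half, take $s\in(0,\rho)$, the same $h$, and the tilt $\gamma$ of Step 1. Then $\gamma h\le4h/M\to0$. By (A.13), $g_n\to0$ on $(-\infty,0)$. For $u>0$, $g_n(u)\le-\gamma h^{3/2}u\to-\infty$. The preceding argument now applies, after reflection, to $hY(-h)^2$. The remaining range of $s$ has length $o(1)$ and is negligible by (A.14).

**Step 3: the upper bound.** By (1.2) and Helly's theorem, Assumption 2 holds along subsequences with $h=N_1$, and $(0,1)\subset\Omega$. Put $c=-KN_1^{-1/2}$ with $K\ge1$. The event $\{\widehat\varphi(N_1/4)>c\}$ has limiting probability close to one when $K$ is large, and we work on it. Lemma A.1 gives

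$$
L(\widehat\varphi)-L(\widehat\varphi\wedge c)=O_p(1). \tag{A.16}
$$

If $\widehat\varphi(0)\ge c$, this already bounds $\log\lambda_n$. Otherwise let $z=\min\{x:\widehat\varphi(x)\ge c\}$, which lies in $(0,N_1/4]$. By (4.2),

$$
2\int_0^zB(c,\widehat\varphi)\le\int_0^{N_1/4}Y^2. \tag{A.17}
$$

*Case 1: $N_0$ is bounded.* By (1.2), $x_{(1)}\wedge0=O_p(1)$. Let $\chi=c$ on $[x_{(1)}\wedge0,z]$ and $\chi=\widehat\varphi\wedge c$ elsewhere. This function is concave with a mode at $0$. Inside $(x_{(1)},x_{(n)})$ it has no kinks beyond those of $\widehat\varphi\wedge c$. Comparing (4.3) for the two functions, and using (A.15)–(A.17), gives $2\log\lambda_n\le\kappa R+o_p(R)$.

*Case 2: $N_0\to\infty$.* Assumption 1 holds along subsequences with $h=N_0$ and tilt zero. Here $\Omega\supset(-1,\infty)$, the limit $g$ vanishes on $[0,\infty)$, and $g(u)\le-|u|$ for $u<-1$. Theorem 3.1 gives

$$
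G(0)=O_p(N_0^{3/2}),\qquad\widehat\varphi(-N_0/4)=O_p(N_0^{-1/2}).
$$

Draw the tangent from $(0,c)$ to the left part of the graph of $\widehat\varphi$. Its slope is

$$
\beta=\min_{t>0}\frac{c-\widehat\varphi(-t)}t>0,
$$

and it touches the graph at a knot $-\tau$. Taking $t=N_0/4$ shows that $\beta=O_p(N_0^{-3/2})$. So $\beta G(0)=O_p(1)$.

Let $\chi(x)=c+\beta x$ on $[-\tau,0]$, $\chi=c$ on $[0,z]$, and $\chi=\widehat\varphi\wedge c$ elsewhere. This function is concave with a mode at $0$. Since $G(-\tau)=0$, (4.3) and (A.15)–(A.17) give

$$
2\log\lambda_n\le\kappa R+o_p(R)+2\int_{-\tau}^0B(\chi,\widehat\varphi). \tag{A.18}
$$

To bound the last integral, consider the concave function $t\mapsto(\widehat\varphi-\ell)(-t)$. By (A.14), it is at least $-O_p(M^{-1/2})$ at $t=M/32$ and at $t=M/4$. By Theorem 2.1A, it is at most $O_p(M^{-1/2})$ somewhere in $[M/16,M/8]$. Extrapolation of chords gives

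$$
(\widehat\varphi-\ell)(-t)\le\Xi M^{-1/2}(1+t/M)\quad(t\ge0),\qquad 0\le\Xi=O_p(1).
$$

The function $\chi-\ell$ is affine on $[-\tau,0]$, negative at $0$, and equal to $\widehat\varphi-\ell$ at $-\tau$. It is therefore at most $2\Xi M^{-1/2}$ on $[-(\tau\wedge M),0]$.

Put $w=\chi-\widehat\varphi$. On $[-\tau,0]$ it is convex, nonnegative and zero at $-\tau$, and hence nondecreasing. We conclude that

$$
w\wedge2\le Y+2\Xi M^{-1/2}\ \text{ on }[-(\tau\wedge\tfrac M4),0],\qquad
w=O_p(M^{-1/2})\ \text{ on }[-\tau,-\tfrac M4], \tag{A.19}
$$

the second interval being empty if $\tau<M/4$. Step 4 below shows that

$$
\int_{-\tau}^0e^\chi\le\tau\wedge\beta^{-1}=O_p(M). \tag{A.20}
$$

By (4.2), (A.15), (A.19) and (A.20),

$$
2\int_{-\tau}^0B(\chi,\widehat\varphi)\le\int_{-M/4}^0(Y+2\Xi M^{-1/2})^2+O_p(1)=\kappa\rho R+o_p(R).
$$

Insert this in (A.18) and let $K\to\infty$. In both cases,

$$
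2\log\lambda_n\le\kappa(1+\rho)R+o_p(R).
$$

**Step 4: proof of (A.20).** Fix $K'\ge1$, put $H=K'M$, and suppose that $\tau\ge8H$.

Assume first that $q(4H)>2$. Theorem 2.1A gives a point $t\in[4H,8H]$ with $\widehat\varphi(-t)\le-2+o_p(1)$. By (A.19), $c-\beta t\le-2+o_p(1)$. So $\beta^{-1}\le8H$, except on an event of probability $o(1)$.

Assume next that $q(4H)\le2$. Then $M\ne N_0^{3/2}$ by (1.2), so $M=N_1$ or $M=N_*$. Theorem 2.1 gives $t_1\in[H,2H]$ and $t_2\in[3H,4H]$ with

$$
(\varphi_0-\widehat\varphi)(-t_1)\le\eta,\qquad(\widehat\varphi-\varphi_0)(-t_2)\le\eta,
$$

where $\eta=O_p(H^{-1/2})$ with constants independent of $K'$. For a function $F$, let

$$
\iota(F)=\frac{t_2F(-t_1)-t_1F(-t_2)}{t_2-t_1}
$$

be the intercept at $0$ of its chord over $[-t_2,-t_1]$. Then $\iota(\varphi_0-\widehat\varphi)\le5\eta$.

On the other hand, $w$ is nonnegative and nondecreasing, so $\iota(\widehat\varphi)\le\iota(\chi)=c<0$. Concavity gives $\iota(\varphi_0)\ge0$. There are two possibilities.

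- If $M=N_1$, then $c\le-M^{-1/2}$.
- If $M=N_*$, then $q(t)-2q(t/2)\ge(2M)^{-1/2}$ for some $t\in[M,2M]$. This difference is the intercept of the chord of $\varphi_0$ over $[-t,-t/2]$. Intercepts increase as the endpoints move away from $0$, so $\iota(\varphi_0)\ge(2M)^{-1/2}$.

Either way $5\eta\ge(2M)^{-1/2}$. The limiting probability of this event tends to zero as $K'\to\infty$, which proves (A.20).

**Step 5: the lower bound.** By Step 3, (4.1) and (4.3),

$$
\int\big(\sqrt{\widehat p^0}-\sqrt{\widehat p}\big)^2=O_p(R).
$$

On $[N_1/8,N_1/4]$, (A.14) and concavity give $\widehat\varphi\ge-O_p(N_1^{-1/2})$. Since $R/N_1\to0$, some point of this interval satisfies $\widehat\varphi^0\ge-O_p(\sqrt{R/N_1})$. But $\widehat\varphi^0$ is nonincreasing on $[0,\infty)$. So

$$
\widehat\varphi^0-\ell\ge-O_p(\sqrt{R/N_1})\qquad\text{on }[0,N_1/8].
$$

If $\rho>0$, then $M$ grows exponentially in $R$. The same argument finds a point of $[-M/4,-M/8]$ where $\widehat\varphi^0-\ell\ge-O_p(\sqrt{R/M})$. This bound also holds at $0$, and hence on $[-M/8,0]$ by concavity.

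Let $\mathcal I$ be the interval $[R,N_1/R^2]$, together with $[-M/R^2,-R]$ if $\rho>0$. We have shown that $\widehat\varphi^0\ge\ell-\epsilon$ on $\mathcal I$, for a function $\epsilon\ge0$ with $\int_{\mathcal I}\epsilon^2=O_p(1/R)$.

By (A.14) at the endpoints, concavity, and $\gamma M/R^2\to0$, we have $\inf_{\mathcal I}\widehat p\ge1-o_p(1)$. By (A.14) again, restricting the integrals in (A.15) to $\mathcal I$ changes them by $o_p(R)$. Finally, (4.2) and (4.3) give

$$
2\log\lambda_n\ge\{1-o_p(1)\}\int_{\mathcal I}(Y-\epsilon)_+^2=\kappa(1+\rho)R+o_p(R).
$$

**Step 6: the bound $\kappa\ge3/32$.** By scaling, $E\phi_\infty(u)^2=\kappa/u$. So $\phi_\infty$ is almost surely integrable near $0$, and $\Gamma_\infty$ extends to a $C^1$ function on $[0,\infty)$. Condition (F3) forces $\Gamma_\infty(0)=\Gamma_\infty'(0)=0$. Thus

$$
0\le\Gamma_\infty(1)=\int_0^1W(u)\,du+\int_0^1(1-u)|\phi_\infty(u)|\,du .
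$$

The first integral is $N(0,1/3)$, so its negative part has second moment $1/6$. Minkowski's inequality gives

$$
6^{-1/2}\le\sqrt\kappa\int_0^1(1-u)u^{-1/2}\,du=\tfrac43\sqrt\kappa .
$$

Hence $\kappa\ge3/32$, and the proof of Theorem 1.1 is complete. ∎

## Appendix B: Lemmas

**Lemma B.1.** *On $[\sigma,\tau]$, let $\Delta$ be finite and concave. Let $e$ be integrable, with the same sign as $\Delta$ and with $e\le\Delta_+$. Put $E(t)=\int_\sigma^te$. Let $\Gamma$ be absolutely continuous, with $\Gamma(\sigma)=0$ and $|\Gamma'-E|\le\epsilon$.*

*(a) If $\Gamma(\tau)=0$ and $E(\tau)\ge-2\epsilon$, then $\Gamma\le5\epsilon(\tau-\sigma)$.*

*(b) Suppose that $-r\le\sigma<2r$ and $\tau=7r$, and that $|\Delta|\le\upsilon$ at some point of each of $[3r,4r]$ and $[5r,6r]$. Then $\Gamma\le3r\epsilon+50r^2\upsilon$ on $[\sigma,2r]$.*

*Proof.* (a) The interval splits into three consecutive, possibly degenerate, pieces on which $E$ is nonincreasing, nondecreasing and nonincreasing. On the first piece $\Gamma'\le\epsilon$, and on the third $\Gamma'\ge-3\epsilon$. So $\Gamma\le3\epsilon(\tau-\sigma)$ on both. On the middle piece, $\Gamma$ is within $\epsilon(\tau-\sigma)$ of the convex function $\int_\sigma^tE$, and the bound follows.

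(b) Extrapolating the chord through the two points gives $\Delta\le11\upsilon$ on $[\sigma,2r]$. Now integrate twice. ∎

Fix a smooth probability density supported in $(0,1)$. For a bounded interval $I$, let $a_I$ be its affine rescaling to $I$. Averages over $I$ in this paper are taken with respect to $a_I$.

**Lemma B.2.** *If $v$ is locally Lipschitz and $D$ is $C^2$, then*

$$
\Big|\int a_I\,[v,D]\Big|\le C\|v\|_{L^2(I)}\big\{|I|^{-1/2}\|D'\|_I+|I|^{-3/2}\|D\|_I\big\}. \tag{B.1}
$$

*Suppose further that $v$ and $D''$ are square integrable near an end of $\Omega$. If that end is finite, suppose also that $\liminf_{r\downarrow0}r^{-1}\|D\|_{A_r}=0$. Then $\int a_{A_r}[v,D]\to0$ as $r$ tends to the end.*

*Proof.* Integration by parts gives $\int a_I[v,D]=\int v\,(2a_ID'+a_I'D)$. The Cauchy–Schwarz inequality yields (B.1).

At a finite end, $D$ has a $C^1$ extension, and the additional hypothesis forces $D=D'=0$ there. At either kind of end, square integrability of $D''$ now gives $\|D'\|_{A_r}=O(r^{1/2})$ and $\|D\|_{A_r}=O(r^{3/2})$. Since $\|v\|_{L^2(A_r)}\to0$, the claim follows from (B.1). ∎
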